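# A short proof of the componentwise perturbation bounds for the generalized Schur decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li and Wei derived componentwise perturbation bounds for the generalized Schur decomposition of a regular matrix pair with distinct eigenvalues from linear bounds on two basic perturbation vectors. We give a short proof of this main theorem. The basic perturbation vectors satisfy an exact linear system, which is block triangular with $2\times2$ diagonal blocks. This yields the nonsingularity of the coefficient matrix, the bounds and, when the perturbed eigenvalues are taken in the matching order, a uniform second-order remainder. No quadratic system, fixed point theorem or differentiability of the factors is needed. With the usual normalization of the unitary factors, the linear bounds for the four factors, the eigenvalues and the generalized invariant subspaces follow in a few lines each. A separate argument proves the nonlinear bounds for small perturbations, taken at the limit of the iteration that defines them.

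## 1 Introduction

The Schur decomposition reduces a complex square matrix to triangular form by a unitary similarity. Its analogue for a pair $A,B\in\mathbb C^{n\times n}$ is the generalized Schur decomposition

$$
A=UTV^H,\qquad B=URV^H, \tag{1.1}
$$

with $U,V$ unitary and $T=(t_{ij})$, $R=(r_{ij})$ upper triangular. In all that follows, $n\ge2$, the pair is regular, meaning $\det(A-\lambda B)\not\equiv0$, and its eigenvalues $\lambda_i=t_{ii}/r_{ii}\in\mathbb C\cup\{\infty\}$ are distinct.

Normwise perturbation bounds were obtained by Konstantinov, Petkov and Christov [6] for one matrix and by Sun [10] for a pair. Their method leads to nonlinear equations, which are treated by majorants and a fixed point theorem. First-order equations can also be found by differentiation, once smooth factors have been constructed; see Dieci and Eirola [3] for one matrix. Petkov [8] gave componentwise bounds for the Schur decomposition, and Zhang, Li and Wei [11] extended them to (1.1). The main theorem of [11], its Theorem 1, bounds the strictly lower triangular entries of $U^H\Delta U$ and $V^H\Delta V$, and the other bounds are built on it. Its proof expands the triangularity conditions entry by entry, eliminates $\Delta U^H$ from the linear terms by unitarity, and assembles a quadratic system. The quadratic terms are then dropped, and the nonsingularity of the linear part is quoted from [10].

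We show that the quadratic system can be avoided. Multiplying the perturbation by the *unperturbed* factor on the left and the *perturbed* factor on the right gives an exact linear system for the same unknowns. Its determinant is an explicit product, and this one formula supplies both the nonsingularity and the control of the remainder. Mixing the two bases is the device behind the $\sin\Theta$ theorem of Davis and Kahan [2], of which Li [7] gave versions for pencils. The triangular ordering of the unknowns is also known: for one matrix it is written out by Bujanović, Kressner and Schröder [1, Theorem 1], who note that it is implicit in earlier perturbation analyses. Our contribution is to combine the two for the whole decomposition, so that no nonlinear analysis is needed.

Section 2 contains the complete proof of the main theorem. Sections 3–6 deduce the linear bounds for the unitary factors, the triangular factors, their diagonal elements and the generalized invariant subspaces. Section 7, on which nothing else depends, treats the nonlinear bounds, and Section 8 gives an example. The theorems are numbered as in [11].

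## 2 Preliminaries

We write $|P|$ for the entrywise absolute value of $P$, $\preceq$ for the entrywise order, $P_{l,:}$ for the $l$th row, and $\operatorname{triu}(P)$ for the upper triangular part. Put $\nu=n(n-1)/2$. The vector $\operatorname{sl}(P,Q)\in\mathbb C^{2\nu}$ lists the strictly lower triangular entries of $P$, column by column, and then those of $Q$. Likewise, $\operatorname{dg}(P,Q)\in\mathbb C^{2n}$ lists the two diagonals.

Consider a generalized Schur decomposition of a perturbed pair,

$$
\widetilde A=A+\Delta A=\widetilde U\widetilde T\widetilde V^H,\qquad
\widetilde B=B+\Delta B=\widetilde U\widetilde R\widetilde V^H. \tag{2.1}
$$

Write $\Delta U=\widetilde U-U$, and similarly for the other factors. Set

$$
\varepsilon=\bigl(\|\Delta A\|_F^2+\|\Delta B\|_F^2\bigr)^{1/2},\qquad
W=U^H\Delta U,\qquad K=V^H\Delta V.
$$

Let $X$ and $Y$ be the strictly lower triangular parts of $W$ and $K$. The *basic perturbation vectors* $x,y\in\mathbb C^\nu$ are defined by

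$$
z=\begin{bmatrix}x\\y\end{bmatrix}=\operatorname{sl}(X,Y).
$$

The symbol $O(\varepsilon^k)$ denotes a quantity of norm at most $c\varepsilon^k$ for $\varepsilon\le\varepsilon_0$, where $c$ and $\varepsilon_0>0$ depend only on (1.1).

Since (2.1) is not unique, we must say which decomposition is compared with (1.1). For small $\varepsilon$ the perturbed pair is regular. With $\rho_i=(|t_{ii}|^2+|r_{ii}|^2)^{1/2}$ and $\widetilde\rho_j$ defined likewise, the chordal metric is

$$
\chi(\lambda_i,\widetilde\lambda_j)=\frac{|t_{ii}\widetilde r_{jj}-r_{ii}\widetilde t_{jj}|}{\rho_i\widetilde\rho_j}.
$$

Let $\gamma=\min_{i\ne j}\chi(\lambda_i,\lambda_j)>0$. We call (2.1)

- *matched* if $\chi(\lambda_j,\widetilde\lambda_j)\le\gamma/2$ for all $j$;
- *normalized* if $U^H\widetilde U$ and $V^H\widetilde V$ have real nonnegative diagonals.

For small $\varepsilon$ a matched decomposition exists, because the eigenvalues of a regular pair are continuous in $\chi$ and can be placed in any order in a generalized Schur form [9, Chapter VI]. Multiplying the columns of $\widetilde U$ and $\widetilde V$ by scalars of modulus one normalizes it. This changes neither the $\widetilde\lambda_j$ nor $|z|$, since $z$ consists of off-diagonal entries of $U^H\widetilde U$ and $V^H\widetilde V$.

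**Step 1: an exact linear system.** Put $E=U^H\Delta A\widetilde V$ and $F=U^H\Delta B\widetilde V$. Subtract $U^HA\widetilde V=T(I+K)$ from $U^H\widetilde A\widetilde V=(I+W)\widetilde T$, and do the same for $B$. This gives

$$
\Delta T=E+TK-W\widetilde T,\qquad \Delta R=F+RK-W\widetilde R. \tag{2.2}
$$

Products of upper triangular matrices are upper triangular, so the strictly lower triangular part of (2.2) is

$$
\widetilde Lz=h,\qquad\text{where}\quad
\widetilde Lz:=\operatorname{sl}(TY-X\widetilde T,\;RY-X\widetilde R),\quad
h:=-\operatorname{sl}(E,F). \tag{2.3}
$$

Here $\|h\|_2\le\varepsilon$. Replacing $\widetilde T,\widetilde R$ by $T,R$ in the definition of the $2\nu\times2\nu$ matrix $\widetilde L$ gives the matrix $L$ of [11]:

$$
Lz:=\operatorname{sl}(TY-XT,\;RY-XR).
$$

**Step 2: its determinant.** The two components of $\widetilde Lz$ at a position $(i,j)$, $i>j$, are

$$
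\begin{bmatrix}-\widetilde t_{jj}&t_{ii}\\-\widetilde r_{jj}&r_{ii}\end{bmatrix}
\begin{bmatrix}X_{ij}\\Y_{ij}\end{bmatrix}
+\sum_{k>i}\begin{bmatrix}t_{ik}\\r_{ik}\end{bmatrix}Y_{kj}
-\sum_{k<j}\begin{bmatrix}\widetilde t_{kj}\\\widetilde r_{kj}\end{bmatrix}X_{ik}.
$$

The sums involve only positions farther from the diagonal than $(i,j)$. Ordering the positions by $i-j$ therefore makes $\widetilde L$ block triangular, and for a regular perturbed pair

$$
|\det\widetilde L|=\prod_{i>j}\rho_i\,\widetilde\rho_j\,\chi(\lambda_i,\widetilde\lambda_j). \tag{2.4}
$$

The case $\widetilde T=T$, $\widetilde R=R$ shows that $L$ is nonsingular. As in [11], define the linear approximation

$$
z_{\rm lin}=L^{-1}h',\qquad
h'=-\operatorname{sl}(\widetilde U^H\Delta A\widetilde V,\;\widetilde U^H\Delta B\widetilde V).
$$

Since $\|h'\|_2\le\varepsilon$, the Cauchy–Schwarz inequality gives

$$
|z_{{\rm lin},l}|\le b_l:=\|(L^{-1})_{l,:}\|_2\,\varepsilon,\qquad l=1,\dots,2\nu. \tag{2.5}
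$$

**Step 3: the remainder.** Let (2.1) be matched and normalized. The triangle inequality gives $\chi(\lambda_i,\widetilde\lambda_j)\ge\gamma/2$ for $i\ne j$. Fix $\mu$ with $A-\mu B$ nonsingular. As $\widetilde t_{jj}-\mu\widetilde r_{jj}$ is an eigenvalue of $\widetilde T-\mu\widetilde R$,

$$
\sqrt{1+|\mu|^2}\,\widetilde\rho_j\ge|\widetilde t_{jj}-\mu\widetilde r_{jj}|
\ge\sigma_{\min}(\widetilde A-\mu\widetilde B)=\sigma_{\min}(A-\mu B)+O(\varepsilon).
$$

Thus (2.4) is bounded away from zero for small $\varepsilon$. The entries of $\widetilde L$ are bounded, so Cramer's rule applied to (2.3) gives $z=O(\varepsilon)$.

The first $p$ rows and the first $p$ columns of the unitary matrix $I+W$ have the same Frobenius norm. Removing their common block leaves

$$
\|W_{1:p,\,p+1:n}\|_F=\|W_{p+1:n,\,1:p}\|_F\le\|z\|_2,\qquad 1\le p<n.
$$

Hence all off-diagonal entries of $I+W$ are $O(\varepsilon)$. Its columns are unit vectors, so its nonnegative diagonal entries are $1+O(\varepsilon^2)$. The same holds for $I+K$. Therefore $\Delta U,\Delta V=O(\varepsilon)$, and then $\Delta T,\Delta R=O(\varepsilon)$ by (2.2). Now (2.3) reads

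$$
Lz=h+\operatorname{sl}(X\Delta T,\,X\Delta R)=h+O(\varepsilon^2).
$$

Also $h'=h+O(\varepsilon^2)$, because $\Delta U=O(\varepsilon)$. Consequently

$$
z=L^{-1}h+O(\varepsilon^2)=z_{\rm lin}+O(\varepsilon^2). \tag{2.6}
$$

Since normalization does not change $|z|$, we have proved the main theorem.

**Theorem 1.** *Let $(A,B)$ be regular with distinct eigenvalues. Then $L$ is nonsingular, and the linear bounds (2.5) hold for every decomposition (2.1). If (2.1) is matched, then for $l=1,\dots,\nu$,*

$$
|x_l|\le\|(L^{-1})_{l,:}\|_2\,\varepsilon+O(\varepsilon^2),\qquad
|y_l|\le\|(L^{-1})_{\nu+l,:}\|_2\,\varepsilon+O(\varepsilon^2).
$$

*If it is also normalized, then all four factors change by $O(\varepsilon)$ and (2.6) holds.*

**Remark 1.** Theorem 1 of [11] is the inequality (2.5), which needs only Steps 1 and 2. Step 3 proves what is taken for granted there, namely that the omitted terms have second order. Matching costs no generality: neglecting products of $\Delta U$ and $\Delta V$ presupposes that they are small, and then (2.1) is matched for small $\varepsilon$. In that situation our normalization is the assumption of [11, Section 3] that $W$ and $K$ have real diagonals. The derivation of (2.6) also applies to any other choice of phases with $\Delta U,\Delta V=O(\varepsilon)$.

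**Remark 2.** For perturbations of any size, (2.3) and (2.4) give the a posteriori bound

$$
|z_l|\le\|(\widetilde L^{-1})_{l,:}\|_2\,\varepsilon, \tag{2.7}
$$

provided that the perturbed pair is regular and $\lambda_i\ne\widetilde\lambda_j$ for all $i>j$.

## 3 Linear perturbation bounds for the unitary factors

In Sections 3–7, the decomposition (2.1) is matched and normalized. Let $\operatorname{up}(P)$ be the strictly upper triangular part of $P$ plus half its diagonal part. Unitarity gives $W+W^H=-W^HW$, and the diagonal of $W$ is real. The same is true of $K$, so

$$
W=X-X^H-\operatorname{up}(W^HW),\qquad K=Y-Y^H-\operatorname{up}(K^HK). \tag{3.1}
$$

For $v\in\mathbb R^{2\nu}$, let $S(v)$ be the pair of symmetric matrices with zero diagonals such that $\operatorname{sl}(S(v))=v$. Put $(\widehat W,\widehat K)=S(b)$, with $b$ from (2.5). By (3.1) and Theorem 1,

$$
|W|\preceq\widehat W+O(\varepsilon^2),\qquad |K|\preceq\widehat K+O(\varepsilon^2). \tag{3.2}
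$$

As $\Delta U=UW$ and $\Delta V=VK$, we obtain the next result.

**Theorem 2.** *If (2.1) is matched and normalized, then*

$$
|\Delta U|\preceq|U|\widehat W+O(\varepsilon^2),\qquad
|\Delta V|\preceq|V|\widehat K+O(\varepsilon^2).
$$

## 4 Linear perturbation bounds for the triangular factors

**Theorem 3.** *If (2.1) is matched and normalized, then*

$$
\begin{aligned}
|\Delta T|&\preceq\operatorname{triu}\bigl(|U^H\Delta AV|+|T|\widehat K+\widehat W|T|\bigr)+O(\varepsilon^2),\\
|\Delta R|&\preceq\operatorname{triu}\bigl(|U^H\Delta BV|+|R|\widehat K+\widehat W|R|\bigr)+O(\varepsilon^2).
\end{aligned}
$$

*Proof.* Replacing $\widetilde V,\widetilde T,\widetilde R$ by $V,T,R$ on the right-hand sides of (2.2) changes them by $O(\varepsilon^2)$. Take absolute values and use (3.2). ∎

**Remark 3.** With $M_A=|U^H|(|A|+|\Delta A|)|V|$, the linear bound for $|\Delta T|$ in [11] is

$$
\operatorname{triu}\bigl(|U^H||\Delta A||V|+M_A\widehat K+\widehat W^TM_A+\widehat W^TM_A\widehat K\bigr). \tag{4.1}
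$$

It follows from Theorem 3 because $|T|\preceq M_A$. The same applies to $R$.

## 5 Linear perturbation bounds for the diagonal elements

Define the $2n\times2\nu$ matrix $N$, the matrix $Z$ of [11], and a vector $d$ by

$$
Nz:=\operatorname{dg}(TY-XT,\;RY-XR),\qquad
Z=[\,NL^{-1},\;I_{2n}\,],\qquad
d=\begin{bmatrix}h\\\operatorname{dg}(E,F)\end{bmatrix}.
$$

Up to signs, $d$ lists the lower triangular entries of $E$ and $F$, so $\|d\|_2\le\varepsilon$. The strictly upper triangular parts of $W$ and $K$ do not contribute to the diagonals in (2.2), and their diagonal parts are $O(\varepsilon^2)$. Hence, by (2.6),

$$
\operatorname{dg}(\Delta T,\Delta R)=Nz+\operatorname{dg}(E,F)+O(\varepsilon^2)=Zd+O(\varepsilon^2). \tag{5.1}
$$

The Cauchy–Schwarz inequality gives the following bounds.

**Theorem 4.** *Let $c_l=\|Z_{l,:}\|_2$. If (2.1) is matched and normalized, then*

$$
|\Delta t_{ii}|\le c_i\varepsilon+O(\varepsilon^2),\qquad
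|\Delta r_{ii}|\le c_{n+i}\varepsilon+O(\varepsilon^2),\qquad i=1,\dots,n.
$$

Since $t_{ii}\widetilde r_{ii}-r_{ii}\widetilde t_{ii}=t_{ii}\Delta r_{ii}-r_{ii}\Delta t_{ii}$ and $\widetilde\rho_i=\rho_i+O(\varepsilon)$, it follows that

$$
\chi(\lambda_i,\widetilde\lambda_i)\le\frac{(|t_{ii}|c_{n+i}+|r_{ii}|c_i)\,\varepsilon}{\rho_i^2}+O(\varepsilon^2).
$$

This implies the first-order chordal bound of [11], which has the same numerator and a denominator at most $\rho_i^2$.

For $\lambda_i\ne0,\infty$, the relative condition number is

$$
\operatorname{cond}(\lambda_i)=\lim_{\delta\to0}\,\sup_{\varepsilon\le\delta}\frac{|\widetilde\lambda_i-\lambda_i|}{\delta|\lambda_i|}.
$$

By (5.1),

$$
\frac{\widetilde\lambda_i-\lambda_i}{\lambda_i}
=\frac{\Delta t_{ii}}{t_{ii}}-\frac{\Delta r_{ii}}{r_{ii}}+O(\varepsilon^2)
=\Bigl(\frac{Z_{i,:}}{t_{ii}}-\frac{Z_{n+i,:}}{r_{ii}}\Bigr)d+O(\varepsilon^2).
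$$

Every vector of norm $\varepsilon$ occurs as $d$, up to $O(\varepsilon^2)$: choose $U^H\Delta AV$ and $U^H\Delta BV$ lower triangular with the required entries. This determines the condition number.

**Theorem 5.** *If $\lambda_i$ is finite and nonzero, then*

$$
\operatorname{cond}(\lambda_i)=\Bigl\|\frac{Z_{i,:}}{t_{ii}}-\frac{Z_{n+i,:}}{r_{ii}}\Bigr\|_2
\le\frac{c_i}{|t_{ii}|}+\frac{c_{n+i}}{|r_{ii}|}.
$$

**Remark 4.** The right-hand side is the estimate of [11]. The exact value is also free of eigenvectors. If $\xi$ and $\eta$ are right and left eigenvectors for $\lambda_i$, the classical expansion (see [5])

$$
\widetilde\lambda_i-\lambda_i=\frac{\eta^H(\Delta A-\lambda_i\Delta B)\xi}{\eta^HB\xi}+O(\varepsilon^2)
$$

shows that it equals $\sqrt{1+|\lambda_i|^2}\,\|\xi\|_2\|\eta\|_2/|\lambda_i\eta^HB\xi|$. This is the quantity from [4, 9] with which [11] makes a numerical comparison, so the estimate of [11] is never smaller than that quantity.

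## 6 Linear perturbation bounds for generalized invariant subspaces

For $1\le p<n$, let $\Theta_p$ be the largest principal angle between the spans of the first $p$ columns of $V$ and of $\widetilde V$. Then

$$
\sin\Theta_p=\|(V_{:,\,p+1:n})^H\widetilde V_{:,\,1:p}\|_2=\|K_{p+1:n,\,1:p}\|_2. \tag{6.1}
$$

Each entry of this block is a component $y_l$. Replacing it by the row $(L^{-1})_{\nu+l,:}$ produces a matrix $G_p\in\mathbb C^{(n-p)\times2p\nu}$. By (2.6), the block equals $G_p(I_p\otimes h)+O(\varepsilon^2)$. Since $\|I_p\otimes h\|_2=\|h\|_2\le\varepsilon$, we arrive at the subspace bound.

**Theorem 6.** *If (2.1) is matched, then for $1\le p<n$ and small $\varepsilon$,*

$$
\Theta_p\le\arcsin\bigl(\|G_p\|_2\,\varepsilon\bigr)+O(\varepsilon^2).
$$

Normalization is absent from the statement because it does not change the subspaces.

## 7 Nonlinear perturbation bounds

The nonlinear bounds of [11] are defined through the quadratic system, so we now need that system. We treat it by the standard majorant argument; compare [6, 8].

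Put $C_T=W^H(WT-TK)$ and $C_R=W^H(WR-RK)$. Expand

$$
\widetilde T=\widetilde U^H\Delta A\widetilde V+(I+W)^HT(I+K)
$$

and use $W^HT=-WT-W^HWT$. This gives

$$
\Delta T=\widetilde U^H\Delta A\widetilde V+TK-WT-C_T, \tag{7.1}
$$

and similarly for $R$. Hence $z=z_{\rm lin}+L^{-1}\operatorname{sl}(C_T,C_R)$.

For a pair $a=(P,Q)$ of nonnegative matrices, define

$$
\begin{aligned}
q(a)&=\bigl(P^T(P|T|+|T|Q),\;P^T(P|R|+|R|Q)\bigr),\\
\zeta(a)&=b+|L^{-1}|\operatorname{sl}(q(a)),\\
\Phi(a)&=S(\zeta(a))+\bigl(\operatorname{up}(P^TP),\,\operatorname{up}(Q^TQ)\bigr).
\end{aligned}
$$

By (2.5) and (3.1), the pair $a_0=(|W|,|K|)$ satisfies $|z|\preceq\zeta(a_0)$ and $a_0\preceq\Phi(a_0)$.

The map $\Phi$ is $S(b)$ plus a fixed homogeneous quadratic map with nonnegative coefficients. Choose $0<\kappa<1$ so that this quadratic map has Lipschitz constant at most $1/2$ on $\mathcal B=\{a\succeq0:\|a\|_F\le\kappa\}$. For small $\varepsilon$ we have $\|S(b)\|_F\le\kappa/2$, and $a_0\in\mathcal B$ by Theorem 1. Then $\Phi$ is an order-preserving contraction of $\mathcal B$. Its unique fixed point $a_*=(P_*,Q_*)$ satisfies

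$$
a_0\preceq\Phi(a_0)\preceq\Phi^2(a_0)\preceq\cdots\longrightarrow a_*. \tag{7.2}
$$

Algorithm 1 of [11], run with the linear bounds $b$, converges to $a_*$. Indeed, it starts from zero and solves $a=\Phi(a)$ column by column. Each new column has the form $(I-C)^{-1}g$. The nonzero rows of $C$ are the transposes of the preceding new columns, and $g$ is a nonnegative, nondecreasing function of the previous iterate. As long as the computed entries are bounded by those of $a_*$, we have $\|C\|_2\le\kappa<1$. The new column $\sum_{k\ge0}C^kg$ is then nondecreasing in those entries and is bounded by the corresponding column of $a_*$. By induction the iterates increase and stay below $a_*$. Their limit is a fixed point in $\mathcal B$, so it is $a_*$.

Two identities transfer (7.2) to the triangular factors. First, with $M=U^H\widetilde AV$,

$$
\Delta T=U^H\Delta AV+MK+W^HM+W^HMK,\qquad |M|\preceq M_A.
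$$

Second, the diagonal of (7.1) is

$$
\Delta t_{ii}=(\widetilde U^H\Delta A\widetilde V)_{ii}+(Nz)_i+t_{ii}(K_{ii}-W_{ii})-(C_T)_{ii}. \tag{7.3}
$$

Both have analogues for $R$. Together with (3.1), (6.1) and $a_0\preceq a_*$, they give the last theorem.

**Theorem 7.** *Let (2.1) be matched and normalized, and let $\varepsilon$ be sufficiently small. Then*

$$
|z|\preceq\zeta(a_*),\qquad |\Delta U|\preceq|U|P_*,\qquad |\Delta V|\preceq|V|Q_*,\qquad
\sin\Theta_p\le\|(Q_*)_{p+1:n,\,1:p}\|_2.
$$

*The expression (4.1), with $P_*,Q_*$ in place of $\widehat W,\widehat K$, bounds $|\Delta T|$ without a remainder, and its analogue for $B$ bounds $|\Delta R|$. The second-order terms in (7.3) and its analogue for $R$ satisfy*

$$
|\operatorname{dg}(C_T,C_R)|\preceq\operatorname{dg}(q(a_*)),\qquad
|K_{ii}-W_{ii}|\le\tfrac12(P_*^TP_*+Q_*^TQ_*)_{ii}.
$$

**Remark 5.** Theorem 7 concerns the limit of the iteration. It cannot be asserted for an arbitrary stopping point: the iterates approach $a_*$ from below, and the first sweep returns $P=Q=0$.

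## 8 An example

Let $A=\operatorname{diag}(1,0)$, $B=\operatorname{diag}(0,1)$ and $U=V=I$, so that $\lambda_1=\infty$ and $\lambda_2=0$. Take $\Delta A=\varepsilon e_2e_1^T$ and $\Delta B=0$, and put $s=\sqrt{1+\varepsilon^2}$. A matched and normalized decomposition is

$$
\widetilde U=\frac1s\begin{bmatrix}1&-\varepsilon\\\varepsilon&1\end{bmatrix},\qquad
\widetilde V=I,\qquad
\widetilde T=\begin{bmatrix}s&0\\0&0\end{bmatrix},\qquad
\widetilde R=\frac1s\begin{bmatrix}0&\varepsilon\\0&1\end{bmatrix}.
$$

Here $L=\operatorname{diag}(-1,1)$, $\widetilde L=\operatorname{diag}(-s,1)$, $x=\varepsilon/s$ and $y=0$. The linear bound $\varepsilon$ for $|x|$ is attained to first order, and (2.7) is an equality for $x$ at every $\varepsilon$.

The same pair shows why the eigenvalues must be matched. With $\varepsilon=0$, the choice $\widetilde U=\widetilde V=[e_2,e_1]$ also gives a decomposition (2.1), but it has $x=y=1$.
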